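\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Q}{\mathsf{Q}}
\allowdisplaybreaks

\title{\bf\Large Arbitrary Disagreement among Mediator Orderings in Disparity Decompositions: Sharp Rates under Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The part of a group disparity attributed to a mediator depends on how the mediators are ordered, and robustness is often assessed by trying a few other orderings. This study asks how much the orderings constrain one another in the reference-zero decomposition of Ou, He, Benkeser and Nabi. With $K\ge2$ mediators, the $K!$ orderings generate $K2^{K-1}$ components. Suppose that the outcome lies in $[-1,1]$, that the probability of group membership given covariates and mediators lies in $[\delta,1-\delta]$ with $0<\delta<1/2$, and that mediators may have any number of levels. We show that all components can be prescribed arbitrarily in $[-r,r]$ up to a margin $r$ that equals, within universal constant factors,
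\[
\min\Big\{1,\ \frac1K\log\Big(1+\frac{(1-2\delta)^2}{\delta\sqrt K}\Big)\Big\}.
\]
At fixed overlap this is of order $K^{-3/2}$, although each ordering separately admits arbitrary components of order $1/K$. If the number of levels is also fixed, the margin is exponentially small in $K$.

We then consider deterministic, possibly adaptive, sensitivity analyses that use only the decompositions under the orderings they examine. With fewer than $\lceil K/2\rceil\binom{K}{\lfloor K/2\rfloor}$ orderings, such an analysis can find zeros throughout and miss a component of size $(1-2\delta)^2/4$, even for four-level mediators. That many orderings suffice to see every component.
\end{abstract}

%######################################
\section{Introduction}
%######################################

Decomposition analyses ask how much of a disparity between two groups would be removed by equalizing a modifiable factor \cite{jackson}. With several dependent factors, the question is posed relative to an ordering. Ou et al.\ \cite{ou} study racial disparities in healthcare expenditures in this way. Their \textit{reference-zero} decomposition gives the disadvantaged group the advantaged group's distribution of one mediator, conditional on the earlier mediators, and leaves every other conditional distribution unchanged. Under causal assumptions the components are natural path-specific effects \cite{daniel,zhou}. Since the ordering is untestable, Ou et al.\ repeat the analysis with two mediators exchanged and take the agreement as evidence of robustness. How far can such a check be extended to orderings that were not examined?

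Dependence on order is well known for \textit{sequential} decompositions, which equalize factors cumulatively \cite{dfl,gelbach}. The usual responses are to average over orders \cite{shorrocks} or to report a small number of them, and both remain in use \cite{anand,zhang}. Sequential components are increments of a single function of the set of equalized factors, so they have the same sum under every ordering. Reference-zero components need not satisfy this identity. To our knowledge, the values they can take jointly across orderings have not been studied.

The closest statistical constructions concern Simpson's paradox. Pearl \cite{pearl} and Dai and Wang \cite{dai} show that an association can reverse each time a covariate is added. These results follow one nested sequence of adjustment sets and do not relate the size of the reversals to overlap. The form of our question comes from social choice. Saari \cite{saari} showed that election rankings over different subsets of candidates can be arbitrary, and Alon \cite{alon} found the order of the largest margin at which every pattern of pairwise majorities can occur.

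We make three contributions. First, for bounded outcomes and mediators with any number of levels, we construct laws with arbitrarily prescribed components under all orderings at once. The mediators are built by secret sharing \cite{ito,benaloh}. Second, we prove that the margin achieved is optimal up to a universal constant, for every number of mediators and every degree of overlap. The obstruction is one explicit sign pattern, built with the anticommutation device that Huang \cite{huang} used for the hypercube. At fixed overlap it is stronger, by a factor of order at least $\sqrt K$, than any obstruction visible within a single ordering. Third, we determine up to constants how accurately the decompositions under $n$ orderings determine all the others. The accuracy changes order at two values of $n$, which we identify exactly.

Section~\ref{sec:meps} recalls the motivating analysis. Section~\ref{sec:main} gives the definitions and results, and Section~\ref{sec:example} works through an example with four mediators. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude. The supplementary materials contain the proofs.

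%######################################
\section{The MEPS analysis and its ordering check}
\label{sec:meps}
%######################################

The analysis of the Medical Expenditure Panel Survey (MEPS) in \cite{ou} has four mediators: \textit{socioeconomic status} ($M_1$), \textit{insurance access} ($M_2$), \textit{health behaviors} ($M_3$) and \textit{health status} ($M_4$). The main ordering is $(1,2,3,4)$ and the alternative is $(1,2,4,3)$. The two give similar results. In the 2016 comparison of White and Hispanic adults, for example, the exponentiated component for health behaviors moves from $1.024$ to $1.002$, and that for health status from $1.378$ to $1.393$.

A mediator's component depends on the ordering only through the set of mediators that precede it. Four mediators therefore have $32$ components, of which these two orderings display six. We use no survey data below. Our question is what such a partial display implies about the rest.

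%######################################
\section{Ordering profiles: definition, attainability, and recovery}
\label{sec:main}
%######################################

\subsection{Definition and interpretation of ordering profiles}

Let $X$ denote covariates, $R\in\{0,1\}$ group membership, $M_1,\dots,M_K$ the mediators and $Y$ the outcome, all with values in standard Borel spaces. Write $[K]=\{1,\dots,K\}$. For $S\subseteq[K]$, put $M_S=(M_j:j\in S)$ and
\[
g_S=P(R=1\mid M_S,X),\qquad \mu_S=\E[Y\mid M_S,R=0,X].
\]
Throughout, $K\ge2$ and $0<\delta<1/2$. The model $\cP(K,\delta)$ consists of all laws with $|Y|\le1$ and $\delta\le g_{[K]}\le1-\delta$ almost surely. Every $g_S$ then satisfies the same bounds, so overlap holds under every ordering. We write $\eta=1-2\delta$. The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\begin{definition}
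For $j\notin S$, the \textit{disparity attributable to $M_j$ with predecessors $S$} is
\begin{align*}
\rho(j\mid S)=\int \mu_{S\cup\{j\}}(m_S,m_j,x)\,
&\big\{dP(m_j\mid m_S,R=1,x)-dP(m_j\mid m_S,R=0,x)\big\}\\
&\times dP(m_S\mid R=0,x)\,dP(x).
\end{align*}
The \textit{ordering profile} of $P$ is the array of all $K2^{K-1}$ such numbers.
\end{definition}

This is the mediator-attributable disparity of \cite{ou}, with the later mediators integrated out. We identify $(j,S)$ with the edge $e=(S,T)$, $T=S\cup\{j\}$, of the hypercube of subsets of $[K]$, and write $\rho_e=\rho(j\mid S)$. The \textit{level} of $e$ is $|S|$. An ordering is an increasing path from $\emptyset$ to $[K]$, and its decomposition lists the components along that path.

\begin{definition}
The \textit{free margin} $r(K,\delta)$ is the supremum of those $r\ge0$ for which every array with entries in $[-r,r]$ is the profile of a law in $\cP(K,\delta)$.
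\end{definition}

Below the free margin, the model imposes no relation at all among the components. A single identity linking the orderings would make the margin zero.

\subsection{Attainable profiles and the sharp margin}

Define
\[
\psi(K,\delta)=\min\Big\{1,\ \frac1K\log\Big(1+\frac{\eta^2}{\delta\sqrt K}\Big)\Big\}.
\]

\begin{theorem}\label{thm:margin}
For all $K\ge2$ and $0<\delta<1/2$, we have $r(K,\delta)\asymp\psi(K,\delta)$. More precisely:
\begin{enumerate}
\item Every array whose entries are at most $c\,\psi(K,\delta)$ in absolute value is exactly the profile of a finitely supported law in $\cP(K,\delta)$. The law can be chosen with zero total disparity.
\item There are explicit signs $\sigma_e\in\{-1,1\}$, depending only on $K$, such that every law in $\cP(K,\delta)$ satisfies $\min_e\sigma_e\rho_e\le C\psi(K,\delta)$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. Part 2 shows that the rate does not improve if only signs and a common minimum size are prescribed.

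At fixed overlap, exponentially many components can be chosen freely at the polynomial scale $K^{-3/2}$. As overlap weakens, the margin grows like $1/(\delta K^{3/2})$ until $\delta$ is of order $K^{-1/2}$, and only logarithmically after that. It stays bounded away from zero as $K\to\infty$ exactly when $\log(1/\delta)$ is at least of order $K$.

The factors in the fixed-overlap rate $\eta^2K^{-3/2}$ have separate sources. To first order in $\eta$, the components are increments of a set function, so full freedom appears only at order $\eta^2$. Sharing the available variation among the $K$ levels costs a factor $K$. The remaining factor $\sqrt K$ arises because the components are bilinear in functions indexed by sets, and each set takes part in $K$ components. The second part of the next corollary isolates this last effect.

\begin{corollary}\label{cor:main}
Let $K\ge2$ and $0<\delta<1/2$.
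\begin{enumerate}
\item If $|Y|\le1$ is relaxed to boundedness of $Y$, every real array is the profile of a law with overlap $\delta$.
\item Let $\sigma$ be the pattern in Theorem~\ref{thm:margin}. For each ordering, some law in $\cP(K,\delta)$ has components $\eta\sigma_e/K$ along that ordering. However, no law in $\cP(K,\delta)$ has the profile $t\eta\sigma/K$ with $t>C/(\delta\sqrt K)$.
\end{enumerate}
\end{corollary}

The proof closes Appendix~\ref{app:upper}. The mediators constructed for Theorem~\ref{thm:margin} have many levels, and some growth in their number is necessary.

\begin{proposition}\label{prop:levels}
Let $q\ge2$ and $K\ge4q$. There is a sign pattern $\sigma$, depending on $(K,q,\delta)$, such that every law in $\cP(K,\delta)$ whose mediators each take at most $q$ values satisfies
\[
\min_e\sigma_e\rho_e\le C\big(\delta^{-4}+\sqrt{K\log q}\big)\,2^{-K/(8q)}.
\]
\end{proposition}

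Appendix~\ref{app:levels} gives the proof. This bound concerns prescribing all components at once. As we show next, mediators with few levels can still conceal one large component.

\subsection{Recovery of the profile from a sensitivity analysis}

The \textit{report} for an ordering consists of the exact population values of the quantities defined in \cite{ou}: its reference-zero components, its sequential components, the total disparity and the outcome-attributed disparity.

\begin{definition}
An \textit{analysis with $n$ orderings} is a deterministic rule that requests at most $n$ reports, each choice possibly depending on the earlier reports, and returns an array $\hat\rho$ computed from them. Let $\mathcal R_n$ be the infimum over such rules of $\sup_{P\in\cP(K,\delta)}\max_e|\hat\rho_e-\rho_e|$.
\end{definition}

\begin{theorem}\label{thm:orders}
Let $K\ge2$, $0<\delta<1/2$, $n_1=\binom K{\lfloor K/2\rfloor}$ and $n_2=\lceil K/2\rceil\,n_1$. Then
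\[
\begin{array}{cl}
\eta/2\le\mathcal R_n\le C\eta & \text{if } n<n_1,\\[2pt]
\eta^2/4\le\mathcal R_n\le C\eta^2 & \text{if } n_1\le n<n_2,\\[2pt]
\mathcal R_n=0 & \text{if } n\ge n_2 .
\end{array}
\]
The lower bounds already hold over laws in which $X$ and each mediator take at most four values and every requested report is identically zero.
\end{theorem}

The proof is in Appendix~\ref{app:orders}. In the worst case, examining $n_1-1$ orderings is no better, up to a constant, than examining none. The thresholds are the sizes of the largest layers of vertices and of edges in the hypercube, both classical quantities \cite{debruijn,oneil}. The statistical content is that overlap and boundedness do not allow a single edge to be skipped.

%######################################
\section{An example with four mediators}
\label{sec:example}
%######################################

Let $X=(X_1,X_2)$ be uniform on $\{0,1\}^2$, and let $P(R=1\mid X)=25/34$. Given $(X,R)$, draw the following signs independently. The signs $s_1,s_2$ have mean $0.8R$. The sign $u$ is fair. The sign $c_i$ equals $1$ if $X_i=0$ and is fair if $X_i=1$. Set
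\[
M_1=(s_1c_1,\,u),\qquad M_2=M_4=(c_1,\,c_2),\qquad M_3=(c_1,\,s_2uc_2),
\]
and $Y=-(1-R)(-1)^{X_1+X_2}s_1s_2$. Then $g_{[4]}\in\{0.1,0.5,0.9\}$, so the law lies in $\cP(4,0.1)$.

By the proof of Lemma~\ref{lem:two}, a component within a stratum is $\pm0.8^2$ if adding the mediator newly reveals both $s_1$ and $s_2$, and is zero otherwise. Table~\ref{tab:example} lists all such cases.

\begin{table}[ht]
\centering
\caption{Exact components in the example. Those not shown vanish in every stratum.}
\label{tab:example}
\begin{tabular}{cccc}
\toprule
$X$ & $\rho(3\mid\{1\})$ & $\rho(1\mid\{3\})$ & $\rho(1\mid S)$, $S\supsetneq\{3\}$\\
\midrule
$(0,0)$ & $0$ & $-0.64$ & $-0.64$\\
$(1,0)$ & $0.64$ & $0.64$ & $0.64$\\
$(0,1)$ & $0$ & $0$ & $0.64$\\
$(1,1)$ & $0$ & $0$ & $-0.64$\\
\midrule
Average & $0.16$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Both orderings of Section~\ref{sec:meps} attribute nothing to any mediator, as do twenty others. Placing health behaviors directly after socioeconomic status, which is a single adjacent exchange in the main ordering, gives them a component of $0.16$.

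For $K=4$ we have $n_2=12$, and the twelve even permutations suffice: each ordered pair of mediators occurs once in their first two positions and once in their last two. The two orderings in \cite{ou} start with the same pair, and one of them is even. Exactly eleven more are therefore needed to display the whole profile.

%######################################
\section{Discussion}
\label{sec:discussion}
%######################################

Agreement between a few orderings supports a conclusion for those orderings. Extending it to the others requires assumptions beyond overlap and boundedness, or further computation. For a few mediator blocks, the complete computation is modest. Finer mediators make it expensive, since $n_2=1260$ for $K=10$ and $n_2=67{,}603{,}900$ for $K=25$.

The results have several limitations. \textit{First,} they are worst-case statements and give no evidence that the MEPS findings change under other orderings. The constructions use strongly dependent mediators, and subject knowledge may exclude many orderings. \textit{Second,} Theorem~\ref{thm:orders} concerns what follows from reported decompositions. Every component is identified and can be estimated directly from individual-level data. \textit{Third,} the constants in Theorem~\ref{thm:margin} are not optimized, and its constructions choose $P(R=1\mid X)$ freely subject to overlap. \textit{Fourth,} Proposition~\ref{prop:levels} is only an upper bound. We do not know the sharp margin for a given number of levels, or the number of orderings needed when the mediators are weakly dependent.

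%######################################
\section{Conclusion}
\label{sec:conclusion}
%######################################

For bounded outcomes and unrestricted mediators, reference-zero components can be prescribed freely across all orderings up to a margin of order $\psi(K,\delta)$, and this order cannot be improved. Even with four-level mediators, exact recovery from reported decompositions requires $\lceil K/2\rceil\binom K{\lfloor K/2\rfloor}$ orderings in the worst case. A claim of robustness to ordering should therefore name the predecessor sets that were examined.

%######################################
\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}

\noindent Appendix~\ref{app:tools} collects the representations used throughout, and Appendix~\ref{app:proofs} proves the results. For a set function $f$ and an edge $e=(S,T)$, write $\Delta_ef=f(T)-f(S)$. Put
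\[
\Lambda=\Big(\frac{1-\delta}{\delta}\Big)^2=\Big(\frac{1+\eta}{1-\eta}\Big)^2 .
\]

\section{Connections to likelihood ratios and secret sharing}
\label{app:tools}

\subsection{Likelihood ratios within a stratum}

A profile is the average over $X$ of the profiles within strata. Fix a stratum, and let $P_r$ and $\E_r$ denote probability and expectation in its group $R=r$. By Bayes' rule, the likelihood ratio $dP_1/dP_0$ of $M_S$ is
\[
L_S=\frac{g_S}{1-g_S}\cdot\frac{1-g_\emptyset}{g_\emptyset}.
\]
Let $N_S=1/L_S$. Overlap gives a number $\nu\in[1/\Lambda,1]$, depending on the stratum, with $\nu\le N_S\le\Lambda\nu$ for every $S$. Changing measure in the definition gives
\begin{equation}\label{eq:rep}
\rho_e=\E_1[N_S\,\Delta_e\mu]=\E_0\big[Y(L_T/L_S-1)\big].
\end{equation}
In particular, $|\rho_e|\le\min\{2,\Lambda-1\}$. Along every ordering, $L$ and $\mu$ are martingales under $P_0$, and $N$ is a martingale under $P_1$.

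Let $H(S)=\E_0[Y(L_S-1)]$. Then $\rho_e-\Delta_eH=\E_0[Y(N_S-1)\Delta_eL]$. Along a path, the variables $(N_S-1)\Delta_eL$ are orthogonal under $P_0$. Both $|N_S-1|$ and $|L_S-1|$ are at most $\Lambda-1$. The Cauchy--Schwarz inequality therefore gives, for every increasing path from $U$ to $U'$,
\begin{equation}\label{eq:linear}
\Big|\sum_{e\in\text{path}}\rho_e-\{H(U')-H(U)\}\Big|\le(\Lambda-1)^2 .
\end{equation}
This bound persists when $\rho$ and $H$ are averaged over $X$.

\subsection{Mediators with prescribed information}

Let $\cC$ be the set of profiles of finitely supported laws in $\cP(K,\delta)$ for which $Y=0$ in group $1$ and $\mu_\emptyset=0$. The total, outcome-attributed and sequential disparities of \cite{ou} are contrasts of $\E[\mu_\emptyset]$ and averages of the outcome regression in group $1$. They all vanish for these laws. The set $\cC$ is convex, since laws can be combined as strata of $X$, and symmetric, since $Y$ can be negated. It contains zero.

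To define a stratum, it suffices to specify the two groups so that $L_{[K]}\in[l,\Lambda l]$ for some $l>0$. Choosing the odds of $R=1$ to be $\delta/\{(1-\delta)l\}$ then gives overlap $\delta$. The next lemma is a form of the classical construction of general secret-sharing schemes \cite{ito,benaloh}.

\begin{lemma}\label{lem:share}
Let $\omega$ be a finite latent variable with equivalent laws $P_0,P_1$, and let $Y$ be a function of $\omega$ in group $0$. Let $V_S$, $S\subseteq[K]$, be functions of $\omega$ such that $V_\emptyset$ is constant and $V_S$ is a function of $V_T$ whenever $S\subseteq T$. Then there are finite mediators for which $L_S$ is the likelihood ratio of $V_S$ and $\mu_S=\E_0[Y\mid V_S]$, for every $S$.
\end{lemma}

\begin{proof}
For each nonempty $U$, encode $V_U$ in a finite cyclic group. Split it uniformly at random into $|U|$ summands and give one to each member of $U$. Do this independently over $U$ and in the same way in both groups. Let $M_j$ list the summands given to $j$.

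Given $\omega$, the summands of $V_U$ held by $S$ are uniform if $U\not\subseteq S$, and uniform subject to their sum if $U\subseteq S$. Thus the conditional law of $M_S$ depends on $\omega$ only through $V_S$. Also $M_S$ determines $V_S$. Both claims follow.
\end{proof}

Each $L_S$ is a conditional expectation of the likelihood ratio of $\omega$, so overlap can be checked on $\omega$.

\section{Proofs}
\label{app:proofs}

If $\Lambda\le18$, then $\delta>0.19$ and $\Lambda-1=\eta/\delta^2\le28\eta$. If $\Lambda>18$, then $\eta>0.6$ and $\eta^2/\delta\asymp\sqrt\Lambda$. Hence
\begin{equation}\label{eq:regimes}
\psi(K,\delta)\asymp
\begin{cases}
\eta^2K^{-3/2}, & \Lambda\le18 \quad\text{(regime I)},\\
\Lambda^{1/2}K^{-3/2}, & 18<\Lambda\le36K \quad\text{(regime II)},\\
\min\{1,K^{-1}\log(\Lambda/K)\}, & \Lambda>36K \quad\text{(regime III)}.
\end{cases}
\end{equation}

\subsection{Attainability claims}
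\label{app:lower}

Call $\alpha:2^{[K]}\to\{-1,0,1\}$ an \textit{$\ell$-function} if it vanishes on all sets whose size is not $\ell$. Such a function is the difference $\alpha^+-\alpha^-$ of the increasing $\{0,1\}$-valued functions
\[
\alpha^{\pm}(S)=\I(|S|>\ell)+\I(\alpha(S)=\pm1).
\]

\begin{lemma}\label{lem:two}
If $a,b:2^{[K]}\to\{0,1\}$ are increasing, then $\cC$ contains the arrays $\eta\,\Delta_ea$ and $\eta^2\Delta_ea\,\Delta_eb$. If $\alpha$ is an $\ell$-function and $\beta$ is an $(\ell+1)$-function, then $\cC$ contains the array $\eta^2\alpha(S)\beta(T)/4$.
\end{lemma}

\begin{proof}
Constant functions have zero increments, so we may assume $a(\emptyset)=b(\emptyset)=0$. Let $\omega=(s_1,s_2)$ consist of independent signs with mean $0$ under $P_0$ and mean $\eta$ under $P_1$. Its likelihood ratio lies in $[(1-\eta)^2,(1+\eta)^2]$, as required for overlap. Apply Lemma~\ref{lem:share} with $V_S=(a(S)s_1,b(S)s_2)$. Then
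\[
L_T/L_S=(1+\eta s_1\Delta_ea)(1+\eta s_2\Delta_eb).
\]
By \eqref{eq:rep}, the outcomes $s_1$ and $s_1s_2$ give the first two arrays. Finally, $\alpha(S)\beta(T)=-\Delta_e\alpha\,\Delta_e\beta$ on every edge. Expand this into four products involving $\alpha^\pm$ and $\beta^\pm$, and use convexity and symmetry.
\end{proof}

The next lemma exploits weak overlap. It makes an event common in group $0$ and rare in group $1$, so that a component is divided by a small probability.

\begin{lemma}\label{lem:amplify}
Let $0<\epsilon\le1$ and $\Lambda\ge9/\epsilon$. Let $\Q$ be the law of a random triple $(I,\cA,\beta)$, where $I\in\{0,\dots,K-1\}$, $\cA$ is a nonempty family of sets of size at most $I$ that is closed under taking subsets, and $\beta$ is an $(I+1)$-function. Then $\cC$ contains $F(\beta)/16$, where
\[
F_e(\beta)=\frac{\E_\Q[\beta(T)\,\I(S\in\cA)]}{\epsilon+\Q(S\in\cA)} .
\]
\end{lemma}

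\begin{proof}
Let $b$ be either $\beta^+$ or $\beta^-$, so that $b$ vanishes on $\cA$. Adjoin a state $*$ in which $\cA=2^{[K]}$ and $b\equiv0$, and let $\mathsf D$ be the point mass at $*$. For $t\in\{0,1/2\}$, give the state $\xi$ the laws
\[
P_1=\frac{\Q+\epsilon\mathsf D}{1+\epsilon},\qquad P_0=(1-t)P_1+t\mathsf D .
\]
Let $s$ be an independent sign with mean $0$ under $P_0$ and mean $1/2$ under $P_1$. The largest and smallest values of the likelihood ratio of $\omega=(\xi,s)$ differ by a factor of at most $3(2+1/\epsilon)\le\Lambda$.

Let $V_S$ be a blank symbol if $S\in\cA$, and $(\xi,b(S)s)$ otherwise. Lemma~\ref{lem:share} applies because $\cA$ contains $\emptyset$ and is closed under subsets, and $b$ is increasing. With $Y=s$ we get $\mu_S=b(S)s$. On the event $b(S)=0$,
\[
N_S=1-t+\frac{t(1+\epsilon)\,\I(S\in\cA)}{\epsilon+\Q(S\in\cA)} .
\]
Since $\Delta_eb\ne0$ forces $b(S)=0$ and $\xi\neq*$, equation \eqref{eq:rep} gives the profile
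\[
\rho^{(t)}_e=\E_1[N_S\,s\,\Delta_eb]=\frac{1-t}{2(1+\epsilon)}\,\E_\Q[\Delta_eb]+\frac t2F_e(b).
\]
Thus $\frac12\rho^{(1/2)}-\frac14\rho^{(0)}=F(b)/8$ lies in $\cC$. Take half the difference between the cases $b=\beta^+$ and $b=\beta^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}, part 1]
Call a set of levels \textit{$r$-free} if $\cC$ contains every array supported on those levels with entries in $[-r,r]$. By convexity, it suffices to realize, for every sign pattern $\sigma$, the array equal to $r_e\sigma_e$ on those levels and zero elsewhere, where $r_e\ge r$ does not depend on $\sigma$. If all levels are partitioned into $n$ sets that are $r$-free, then $\cC$ contains every array with entries in $[-r/n,r/n]$.

For a single level we use the standard random-signs and majority argument \cite[Section~2.5]{alonspencer}. Fix $\sigma$, a level $\ell$, and $0<p\le1/2$. For $|S|=\ell$, let the $\alpha(S)$ be independent, equal to each of $\pm1$ with probability $p$ and zero otherwise. For $|T|=\ell+1$, put
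\[
W_T=\sum_{S\subset T,\,|S|=\ell}\sigma_{(S,T)}\alpha(S),\qquad\beta(T)=\operatorname{sign}(W_T),
\]
where $\operatorname{sign}(0)=0$. With $v=2p(\ell+1)$, we have $\E W_T^2=v$ and $\E W_T^4\le v+3v^2$. H\"older's inequality gives $\E|W_T|\ge v/\sqrt{1+3v}$. The summands of $W_T$ are exchangeable, so on edges of level $\ell$,
\begin{equation}\label{eq:round}
\E[\alpha(S)\beta(T)]=\theta_\ell\,\sigma_e,\qquad
\theta_\ell=\frac{\E|W_T|}{\ell+1}\ge\frac{2p}{\sqrt{1+6pK}},
\end{equation}
and $\theta_\ell$ does not depend on $\sigma$.

\medskip\noindent\textit{Regime I.}
Take $p=1/2$ and average the last array of Lemma~\ref{lem:two}. Every level is $\eta^2/(8\sqrt K)$-free, which gives the margin $\eta^2/(8K^{3/2})$. Since $\theta_0=1$, this also shows that level $0$ is $\eta^2/4$-free for every $\Lambda$. In the other two regimes it is therefore $0.09$-free, and we need only treat $\ell\ge1$.

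\medskip\noindent\textit{Regime II.}
Take $\epsilon=p=9/\Lambda$ and $I=\ell$. Let $\cA$ consist of all sets of size less than $\ell$ and those of size $\ell$ with $\alpha(S)=1$. The symmetry $\alpha\mapsto-\alpha$ and \eqref{eq:round} give $F_e(\beta)=\theta_\ell\sigma_e/(4p)$ on level $\ell$, and $F_e(\beta)=0$ elsewhere. By Lemma~\ref{lem:amplify}, the level is $r$-free with
\[
r=\frac1{32\sqrt{1+54K/\Lambda}}\ge\frac{\sqrt{\Lambda/K}}{32\sqrt{90}} .
\]
Dividing by $K$ gives the required margin.

\medskip\noindent\textit{Regime III.}
Here one construction serves many levels. Put $m=\lfloor\log_4\{\Lambda/(9K)\}\rfloor\ge1$ and $\epsilon=4^{-m}/K$, so that $\Lambda\ge9/\epsilon$. Take a window of at most $m$ consecutive levels starting at $\ell_0\ge1$. Let $I$ lie in the window, with $\Q(I\ge\ell_0+i)=2^{-i}$ for each level $\ell_0+i$ in it. Independently of $I$ and of one another, mark the subsets of $[K]$, each with probability $1-\exp(-2^{\ell_0-K}/K)$.

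Let $\cA$ consist of all sets of size less than $\ell_0$ and all sets of size at most $I$ that lie in a marked set. For $|T|=I+1$, put $\beta(T)=\sigma_{(S,T)}$ if $S$ is the only subset of $T$ of size $I$ in $\cA$. Put $\beta(T)=0$ in all other cases. Then $F(\beta)$ vanishes outside the window.

Consider an edge $(S,T)$ of level $\ell=\ell_0+i$ in the window, and let $\lambda=2^{-i}/K$. The numerator of $F_e(\beta)$ is $\sigma_e\Q(I=\ell)\,p_\ell$, where $p_\ell$ is the probability that $S$ is the only $\ell$-subset of $T$ lying in a marked set. Classify subsets of $[K]$ by their intersection with $T$. Each class has no marked member with probability $e^{-\lambda/2}$, independently of the others. The event defining $p_\ell$ occurs if the class of $S$ has a mark while the classes of $T$ and of its $\ell$ other $\ell$-subsets have none. Since $(\ell+1)\lambda\le1$,
\[
p_\ell\ge(1-e^{-\lambda/2})\,e^{-(\ell+1)\lambda/2}\ge\frac\lambda4\,e^{-1/2}\ge\frac\lambda7 .
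\]
Also $\Q(I=\ell)\ge2^{-i-1}$. The denominator is $\epsilon+2^{-i}(1-e^{-\lambda})\le2^{1-i}\lambda$, because $\epsilon\le4^{-i}/K$. Hence $\sigma_eF_e(\beta)\ge1/28$, and this number does not depend on $\sigma$. By Lemma~\ref{lem:amplify}, the window is $1/448$-free.

Level $0$ and $\lceil(K-1)/m\rceil$ windows partition the levels. This gives the margin $c\min\{1,m/K\}$, and $m\asymp\log(\Lambda/K)$. Comparison with \eqref{eq:regimes} completes the proof.
\end{proof}

\subsection{Impossibility claims}
\label{app:upper}

A uniformly random ordering uses the edge $e=(S,T)$ with probability
\[
w_e=\frac1{K\binom{K-1}{|S|}}=\int_0^1p^{|S|}(1-p)^{K-1-|S|}\,dp .
\]
Define $\cD(f)=\sum_ew_e(\Delta_ef)^2$. For a differentiable convex function $\Phi$, let
\[
B_\Phi(y,x)=\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\ge0 .
\]
Suppose that $(f_S)$ is a martingale along every ordering, with values in a compact interval on which $\Phi$ is continuously differentiable. Telescoping along an ordering and averaging over orderings gives
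\begin{equation}\label{eq:telescope}
\sum_ew_e\,\E B_\Phi(f_T,f_S)=\E\Phi(f_{[K]})-\E\Phi(f_\emptyset).
\end{equation}
In particular, $\E\cD(f)\le\E f_{[K]}^2$.

The main step is the following deterministic inequality. Its anticommuting signs follow Huang \cite{huang}. We need a bound in terms of increments, which a bound on the operator norm does not supply. Two further features provide it: the signs cancel at each vertex, and they reverse under many coordinates that the chosen edges never change.

\begin{lemma}\label{lem:cert}
For $K\ge6$ there is an explicit array $z$ such that:
\begin{enumerate}
\item[(a)] $|z_e|\le2w_e$ for every $e$, and $\sum_e|z_e|\ge K/150$;
\item[(b)] the $z_e$ sum to zero over the edges leaving any given set $S$;
\item[(c)] for all real set functions $f,h$, the form $Z(f,h)=\sum_ez_ef(S)h(T)$ satisfies
\[
|Z(f,h)|\le17\,K^{-1/2}\sqrt{\cD(f)\,\cD(h)} .
\]
\end{enumerate}
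\end{lemma}

\begin{proof}
Choose $k_0=\lfloor K/6\rfloor\ge K/11$ disjoint triples $G_1,\dots,G_{k_0}$ in $[K]$, and identify each with $\mathbb Z_3$. Let $J$ be the set of remaining coordinates, so $|J|\ge K/2$. If $e$ adds $j\in G_i$ to $S$ and $S\cap G_i=\{j\mp1\}$, put
\[
\tau_e=\pm(-1)^{|S\cap(J\cup G_1\cup\dots\cup G_{i-1})|}.
\]
Put $\tau_e=0$ on all other edges. Define
\[
v_\ell=\int_{1/3}^{2/3}p^\ell(1-p)^{K-\ell}\,dp,\qquad
z_e=\frac{\tau_e}{|J|}\sum_{k\in J}v_{|S\setminus\{k\}|}.
\]
Consecutive $v_\ell$ differ by a factor of at most $2$, and $v_{|S|}\le w_e$. This gives $|z_e|\le2w_e$. Each triple that meets $S$ in exactly one point contributes two edges leaving $S$, with opposite values of $z_e$. This proves (b), and also
\[
\sum_e|z_e|\ge\sum_Sv_{|S|}\,\#\{i:|S\cap G_i|=1\}
=k_0\int_{1/3}^{2/3}3p(1-p)^2\,dp\ge\frac{2k_0}{27}\ge\frac K{150}.
\]

For (c), define $(\Gamma f)(T)=\sum_S\tau_{(S,T)}f(S)$, the sum being over edges entering $T$. Write $\Gamma=\sum_i\Gamma_i$, where $\Gamma_i$ uses the edges that add a member of $G_i$. Regard set functions as a tensor product over $J,G_1,\dots,G_{k_0}$. Then $\Gamma_i$ acts by the parity operator $\Theta$, which multiplies by $(-1)^{\text{size}}$, on $J,G_1,\dots,G_{i-1}$. It acts on $G_i$ by a matrix $A$ that raises size by one, and on later factors by the identity. Both $A$ and $A^\top$ anticommute with $\Theta$. Hence $\Gamma_i^\top\Gamma_{i'}+\Gamma_{i'}\Gamma_i^\top=0$ for $i\ne i'$, and in the Euclidean norm
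\begin{equation}\label{eq:anti}
\|\Gamma f\|^2+\|\Gamma^\top f\|^2=\sum_i\big(\|\Gamma_if\|^2+\|\Gamma_i^\top f\|^2\big).
\end{equation}

A nonzero entry of $\Gamma_if$ is the difference of $f$ at two sets with a common upper neighbor. Its square is at most twice the sum of the squared increments on the two edges joining them to that neighbor. The same holds for $\Gamma_i^\top f$ with a lower neighbor. Each edge is used at most once in each role.

Write $\|f\|_v^2=\sum_Sv_{|S|}f(S)^2$. Apply \eqref{eq:anti} to the restriction of $f$ to sets of size $\ell$, multiply by $v_\ell$, and sum over $\ell$. Bounding the differences by increments of the original $f$ gives
\begin{equation}\label{eq:gamma}
\|\Gamma f\|_v^2+\|\Gamma^\top f\|_v^2
\le2\sum_e2\,(v_{|S|}+v_{|T|})(\Delta_ef)^2\le12\,\cD(f).
\end{equation}

Now write $Z=|J|^{-1}\sum_{k\in J}Z_k$, where $Z_k=\sum_e\tau_ev_{|S\setminus\{k\}|}f(S)h(T)$. Let $\partial_kf(S)=f(S\cup\{k\})-f(S)$. Pair each edge $(S,T)$ with $k\notin T$ with the edge $(S\cup\{k\},T\cup\{k\})$. The two have the same weight in $Z_k$ and opposite values of $\tau$. Therefore
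\begin{align*}
Z_k&=-\sum_{e:\,k\notin T}\tau_ev_{|S|}\big\{f(S)\,\partial_kh(T)+\partial_kf(S)\,h(T\cup\{k\})\big\}\\
&=-\sum_{T\ne\emptyset,\ k\notin T}v_{|T|-1}(\Gamma f)(T)\,\partial_kh(T)
+\sum_{S:\,k\notin S}v_{|S|}\,\partial_kf(S)\,(\Gamma^\top h)(S\cup\{k\}).
\end{align*}
It follows that
\[
|Z_k|\le2\|\Gamma f\|_v\|\partial_kh\|_v+\sqrt2\,\|\partial_kf\|_v\|\Gamma^\top h\|_v .
\]
Since $\sum_k\|\partial_kf\|_v^2\le\cD(f)$, the average of $\|\partial_kf\|_v$ over $k\in J$ is at most $\sqrt{2\cD(f)/K}$, and likewise for $h$. Together with \eqref{eq:gamma}, this proves (c) with the constant $(2+\sqrt2)\sqrt{24}<17$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}, part 2]
First let $K\ge6$. Take $\sigma_e=\operatorname{sign}(z_e)$ where $z_e\ne0$, and $\sigma_e=1$ elsewhere. By (a),
\begin{equation}\label{eq:dual}
\min_e\sigma_e\rho_e\le\frac{150}K\Big|\sum_ez_e\rho_e\Big| .
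\end{equation}
It suffices to bound the sum within a stratum. By \eqref{eq:rep} and (b),
\[
\sum_ez_e\rho_e=\E_0[Y\,Z(N,L)]=\E_1[Z(N,\mu)].
\]

\medskip\noindent\textit{Regime I.}
We have $|\Delta_eN|\le\Lambda^2|\Delta_eL|$ and $\E_0\cD(L)=\E_0(L_{[K]}-1)^2\le(\Lambda-1)^2$. The first representation and (c) give
\[
\Big|\sum_ez_e\rho_e\Big|\le17K^{-1/2}\Lambda^2(\Lambda-1)^2\le C\eta^2K^{-1/2}.
\]

\medskip\noindent\textit{Regime II.}
Use the second representation. By \eqref{eq:telescope} and $L_{[K]}\le1/\nu$,
\begin{equation}\label{eq:energies}
\E_1\cD(N)\le\E_1N_{[K]}^2\le\Lambda\nu,\qquad
\E_1\cD(\mu)\le\nu^{-1}\E_0\cD(\mu)\le\nu^{-1}.
\end{equation}
These bounds hold for every $\Lambda$. Property (c) and the Cauchy--Schwarz inequality give $|\sum_ez_e\rho_e|\le17\sqrt{\Lambda/K}$.

\medskip\noindent\textit{Regime III.}
Let $\kappa=K\nu$, and split $N=(N\wedge\kappa)+(N-\kappa)_+$. For the first part, take $\Phi(x)=x^2$ for $x\le\kappa$ and $\Phi(x)=2\kappa x-\kappa^2$ for $x>\kappa$. Since $\Phi''=2\,\I(x<\kappa)$ almost everywhere, $B_\Phi(y,x)\ge(y\wedge\kappa-x\wedge\kappa)^2$. By \eqref{eq:telescope},
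\[
\E_1\cD(N\wedge\kappa)\le\E_1\Phi(N_{[K]})\le2\kappa .
\]
With (c) and \eqref{eq:energies}, this gives $|\E_1Z(N\wedge\kappa,\mu)|\le17\sqrt2$.

For the second part, put $t_e=L_T/L_S$. Using (b), a change of measure, and $\E_0[\Delta_e\mu\mid M_S]=0$, we obtain
\[
\E_1Z\big((N-\kappa)_+,\mu\big)=\sum_ez_e\,\E_0\big[(1-\kappa L_S)_+\,(t_e-1)\,\Delta_e\mu\big].
\]
Let $\phi(t)=(t-1)^2/(1+t)$. For $t>0$ and $|u|\le2$, we have $|(t-1)u|\le u^2+4\phi(t)$. Indeed, for $t\le3$ use $|(t-1)u|\le u^2+(t-1)^2/4$, and for $t>3$ use $2(t-1)\le4\phi(t)$.

Next let $\Psi(x)=\log(1+1/x)$, which is convex with $\Psi''(x)\ge1/\{x^2(1+x)\}$. For $0<x\le1$,
\[
\frac{d^2}{dt^2}\Psi(tx)\ge\frac1{t^2(1+t)}\ge\frac1{(1+t)^3}=\frac{\phi''(t)}8 .
\]
Since $\phi(1)=\phi'(1)=0$, it follows that $\phi(t)\le8B_\Psi(tx,x)$. Apply this with $x=\kappa L_S$ on the event $\kappa L_S\le1$. By (a) and \eqref{eq:telescope}, the absolute value of the second part is at most
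\[
2\,\E_0\cD(\mu)+64\sum_ew_e\,\E_0B_\Psi(\kappa L_T,\kappa L_S)
\le2+64\,\E_0\Psi(\kappa L_{[K]})\le2+64\log(1+\Lambda/K).
\]
The last step uses $\kappa L_{[K]}\ge K/\Lambda$. Thus $|\sum_ez_e\rho_e|\le C\log(\Lambda/K)$ in this regime.

The three bounds, together with \eqref{eq:dual}, \eqref{eq:regimes} and $|\rho_e|\le2$, prove the claim for $K\ge6$.

For $2\le K\le5$ we have $\psi\ge c\eta^2$. Give the sign $-1$ to $\rho(2\mid\emptyset)$ and $\rho(1\mid\{2\})$, and $+1$ to all other components. Applying \eqref{eq:linear} to the two paths from $\emptyset$ to $\{1,2\}$ gives
\[
\min_e\sigma_e\rho_e\le\min\{2,(\Lambda-1)^2/2\}\le C\eta^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For part 1, shrink the array, apply Theorem~\ref{thm:margin}, and rescale $Y$. For part 2, Lemma~\ref{lem:two} with $a(S)=\I(|S|>\ell)$ gives the profile equal to $\eta$ on level $\ell$ and zero elsewhere. An ordering has one edge on each level, so a signed average of these $K$ profiles has the required components along it. On the other hand, Theorem~\ref{thm:margin} shows that the profile $t\eta\sigma/K$ requires $t\eta/K\le C\psi\le C\eta^2/(\delta K^{3/2})$.
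\end{proof}

\subsection{Claims for mediators with few levels}
\label{app:levels}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
We use approximation by empirical laws, in the manner of Maurey, followed by counting. Label the values of each mediator by $1,\dots,q$, and fix a stratum. Since $\Lambda\nu L_{[K]}\in[1,\Lambda]$, we can introduce $U\in\{1,\Lambda\}$ and $Y'\in\{-1,1\}$ whose conditional means given $M_{[K]}$ are $\Lambda\nu L_{[K]}$ and $\mu_{[K]}$. Let $G$ be the law of $(M_{[K]},U,Y')$ in group $0$. It has at most $4q^K$ atoms, and by \eqref{eq:rep},
\[
\rho_e=\rho_e(G):=\E_G\big[Y'(\bar U_T/\bar U_S-1)\big],\qquad\bar U_S=\E_G[U\mid M_S].
\]
Define $\bar U'_S$ and $\rho_e(G')$ in the same way for any other law $G'$ on this set, with $\bar U'_S=1$ on empty cells. Then $|\rho_e(G')|\le2$.

Let $d_T$ be the $\ell_1$ distance between the laws of $(M_T,U,Y')$ under $G$ and $G'$. On each cell of $M_T$, the function $U-\bar U'_T$ integrates to zero under $G'$. Hence $\E_G|\bar U_T-\bar U'_T|\le\Lambda d_T$, and likewise $\E_G|\bar U_S-\bar U'_S|\le\Lambda d_T$. All these conditional means lie in $[1,\Lambda]$, so
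\[
|\rho_e(G)-\rho_e(G')|\le(2\Lambda+\Lambda^2)\,d_T\le3\Lambda^2d_T .
\]

Put $d=\lfloor K/(4q)\rfloor$ and $n=(2q)^d$. Consider the edges with $|T|=d$, of which there are at least $\binom Kd\ge(4q)^d$. If $G'$ is the empirical law of $n$ draws from $G$, then $\E d_T\le\sqrt{4q^d/n}=2\cdot2^{-d/2}$. So some empirical law approximates the stratum's profile with average absolute error at most $6\Lambda^22^{-d/2}$ over these edges.

There are at most $(4q^K)^n$ empirical laws, and this collection does not depend on the stratum. Draw independent fair signs $\sigma_e$. By the sub-Gaussian maximal inequality, the expected maximum over the collection of the average of $\sigma_e\rho_e(G')$ over these edges is at most
\[
2\sqrt{2n\log(4q^K)/(4q)^d}=2\sqrt{2\log(4q^K)}\;2^{-d/2}.
\]
Fix signs for which the maximum is no larger. Add the approximation error, average over $X$, and use $\Lambda^2\le\delta^{-4}$.
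\end{proof}

\subsection{Recovery claims}
\label{app:orders}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
\textit{Construction.}
For a set $U$, consider two ways of sharing a sign $s$. In scheme $(U,0)$, the members of $U$ receive signs that are uniform subject to having product $s$, and all others receive $1$. In scheme $(U,1)$, draw $|U|+1$ signs uniformly subject to having product $s$. Give one to each member of $U$, and a copy of the last to every nonmember.

A set $S$ learns $s$ in the first scheme exactly when $S\supseteq U$, and in the second exactly when $S\supsetneq U$. Otherwise its shares are independent of $s$. The difference of these two indicators is $\chi_U(S)=\I(S=U)$. Scheme $(\emptyset,0)$ is taken to give $1$ to everyone. This replaces one constant indicator by another and does not affect increments.

Fix an edge $e^*=(S^*,T^*)$. Let $X$ be uniform on $\{0,1\}^2$, and take $s_1,s_2$ as in Lemma~\ref{lem:two}. Share $s_1$ by scheme $(S^*,X_1)$ and, independently, $s_2$ by scheme $(T^*,X_2)$. Each mediator is then a pair of signs. Put $Y=0$ in group $1$. By the calculation in Lemma~\ref{lem:two}, the outcomes $\pm(-1)^{X_1}s_1$ and $\mp(-1)^{X_1+X_2}s_1s_2$ in group $0$ give, respectively, the profiles
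\begin{equation}\label{eq:needles}
\pm\frac\eta2\,\Delta_e\chi_{S^*}
\qquad\text{and}\qquad
\mp\frac{\eta^2}4\,\Delta_e\chi_{S^*}\,\Delta_e\chi_{T^*}=\pm\frac{\eta^2}4\,\I(e=e^*).
\end{equation}
The total, outcome-attributed and sequential disparities all vanish for these laws.

\medskip\noindent\textit{Lower bounds.}
Run any rule on reports that are identically zero. Each ordering visits exactly one of the $n_1$ sets of size $\lfloor K/2\rfloor$. It also uses exactly one of the $K\binom{K-1}{\lfloor(K-1)/2\rfloor}=n_2$ edges of level $\lfloor(K-1)/2\rfloor$. If $n<n_1$, choose an unvisited $S^*$. If $n<n_2$, choose an unused $e^*$. The corresponding two laws in \eqref{eq:needles} both produce the all-zero reports, so the rule returns the same array for both. It errs by at least $\eta/2$, or $\eta^2/4$ respectively, on one of them.

\medskip\noindent\textit{Upper bounds.}
The estimate $\hat\rho=0$ has error at most $\min\{2,\Lambda-1\}\le C\eta$. When $\Lambda>18$, this is also at most $C\eta^2$.

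Suppose that $\Lambda\le18$ and $n\ge n_1$. The subsets of $[K]$ can be partitioned into $n_1$ chains \cite{debruijn}. Extend each chain to an ordering. For each $S$, let $\hat H(S)$ be the sum of the reported components from $\emptyset$ to $S$ along one of these orderings that visits $S$. Since $H(\emptyset)=0$, three applications of \eqref{eq:linear} give
\[
|\Delta_e\hat H-\rho_e|\le3(\Lambda-1)^2\le C\eta^2 .
\]

Finally, the numbers $n_2w_e$ form a flow of value $n_2$ from $\emptyset$ to $[K]$, with at least one unit on every edge. A feasible network flow problem with integer value and integer edge bounds has an integer solution \cite{ford}. The graph is acyclic, so that solution is a sum of $n_2$ paths. These orderings use every edge, and hence $\mathcal R_n=0$ for $n\ge n_2$.
\end{proof}

\end{document}
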